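# ON THE GRAM CONDITION FOR HENRICI'S TRANSFORMATION IN OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rhanizar proved that a modified Henrici transformation accelerates the gradient method with optimal step, for a strongly convex $C^2$ function on $\mathbb R^p$, provided that $p$ successive gradients remain uniformly linearly independent. We study when this condition holds for $p\ge3$. It forces the gradient method itself to converge superlinearly. If the Hessian is Lipschitz and has simple eigenvalues at the minimizer, the nearby starting points with superlinear or finite convergence fill a family of arcs indexed by sequences of eigenvectors, and the condition is confined to countably many of these arcs. Both assumptions are sharp: the condition can hold on an open set accumulating at the minimizer. This happens for some $C^3$ function whenever the prescribed Hessian has a repeated eigenvalue, and for every prescribed Hessian once a non-Lipschitz concave modulus of continuity is allowed.

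## 1. Introduction

Convergence theorems for vector extrapolation methods often contain a nondegeneracy hypothesis on the iterates which cannot be read off from the data of the problem [8, 9]. This paper is about the hypothesis under which Rhanizar [8] applied Henrici's transformation [5] to minimization.

We write $\langle\ ,\ \rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Throughout, $f:\mathbb R^p\to\mathbb R$ is of class $C^2$ and, for some $m>0$,

$$\langle\nabla^2f(x)y,y\rangle\ge m\|y\|^2\qquad\text{for all }x,y. \tag{1.1}$$

The minimizer is placed at $0$. The matrix $A=\nabla^2f(0)$ has eigenvalues $a_0,\dots,a_{p-1}$, and coordinates refer to a corresponding orthonormal eigenbasis $e_0,\dots,e_{p-1}$. We put $B=A^{-1}$ and $b_i=1/a_i$. The gradient method with optimal step is

$$x_{n+1}=x_n-\lambda_ng_n,\qquad g_n=\nabla f(x_n),\qquad\langle g_n,g_{n+1}\rangle=0, \tag{1.2}$$

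and it stops if $g_n=0$. The transformation of [8] is

$$h'_n=x_n-\Delta X_n(\Delta F'(x_n))^{-1}g_n, \tag{1.3}$$

where the two matrices have columns $x_{k+1}-x_k$ and $g_{k+1}-g_k$, for $n\le k<n+p$. Let $v_n=g_n/\|g_n\|$, with $v_n=0$ if $g_n=0$, and let $G_n$ be the Gram determinant of $v_n,\dots,v_{n+p-1}$. It is proved in [8] that $\|h'_n\|=o(\|x_{n+p}\|)$ under the *Gram condition*

$$g_n\ne0\ \text{ for all }n,\qquad\liminf_{n\to\infty}G_n>0. \tag{1.4}$$

We ask for the set $\mathcal U(f)$ of starting points which satisfy (1.4).

For $p=2$ one has $G_n=1$ until the method stops, as observed in [8]. For $p\ge3$ and quadratic $f$, the set $\mathcal U(f)$ is empty, since by Akaike's theorem [1, 4] the gradients of an infinite orbit asymptotically alternate between two directions. The resulting rates of convergence are studied in [11]. These results leave open whether (1.4) can hold at all when $p\ge3$.

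We first show that (1.4) then implies superlinear convergence (Theorem 2.1). When $A$ has simple eigenvalues and the Hessian is Lipschitz at $0$, we find all superlinear orbits near $0$ and identify those which satisfy (1.4) (Theorem 2.2). For $C^3$ functions with generic third derivatives such orbits exist, and we compute the error of $h'_n$ along them (Theorem 2.3). Finally, we show that $\mathcal U(f)$ can have interior points arbitrarily close to $0$ as soon as either assumption is dropped (Theorem 2.4). Thus the gradient method can converge superlinearly from an open set however ill-conditioned $A$ is. Together these results give a necessary and sufficient condition (Corollary 2.1).

The closest analogues of Theorem 2.2 known to us concern other algorithms. Cantor families of exceptional curves were found by Yamagishi [10] for Newton's method at a multiple root, and by Leite, Saldanha and Tomei [6] for Wilkinson's iteration. Our arcs are obtained by Hadamard's graph transform. In Theorem 2.4 we prescribe an orbit and then build the function, a familiar device for counterexamples [2, 7]. To control a whole open set of orbits, we also solve a sequence of first order partial differential equations.

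The results are proved in Section 2, and Section 3 contains two polynomial examples.

## 2. Results on the Gram condition

We use the gradient as a coordinate. Let $X=(\nabla f)^{-1}$. By strict convexity, the gradient $y'$ following a gradient $y\neq0$, and the step $\lambda$, are characterized by

$$X(y')=X(y)-\lambda y,\qquad\langle y,y'\rangle=0. \tag{2.1}$$

On a bounded set of starting points, $\|x_n\|$ and $\|g_n\|$ are comparable, and the classical linear convergence estimate gives $\|g_{n+k}\|\le Cq^k\|g_n\|$ with $q<1$.

### 2.1. *Superlinear convergence of $x_n$*

**THEOREM 2.1.** *If $p\ge3$ and $x_0\in\mathcal U(f)$, then $\|x_{n+1}\|/\|x_n\|\to0$.*

We need a perturbed form of the monotonicity relation of Akaike and Forsythe [1, 4]. For $g_n\ne0$ put

$$A_n=\int_0^1\nabla^2f(x_n-t\lambda_ng_n)\,dt,\qquad\tau_n=\frac{\|g_{n+1}\|}{\lambda_n\|g_n\|}.$$

Since $g_{n+1}=(I-\lambda_nA_n)g_n$, we have

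$$\tau_nv_{n+1}=(\lambda_n^{-1}I-A_n)v_n. \tag{2.2}$$

Hence $\lambda_n^{-1}=\langle A_nv_n,v_n\rangle$ and $\tau_n=-\langle A_nv_n,v_{n+1}\rangle$. In particular, $\tau_n$, $\lambda_n$ and $\lambda_n^{-1}$ are bounded.

**LEMMA 2.1.** *If $g_n,g_{n+1}\ne0$, then $|\tau_n-\tau_{n+1}\langle v_n,v_{n+2}\rangle|\le\|A_{n+1}-A_n\|$.*

*Proof.* By (2.2) at index $n+1$, we have $\tau_{n+1}\langle v_n,v_{n+2}\rangle=-\langle A_{n+1}v_n,v_{n+1}\rangle$. Subtract this from the formula for $\tau_n$. ∎

*Proof of Theorem 2.1.* Adding a unit vector to a family does not increase its Gram determinant, so $G_n\le1-\langle v_n,v_{n+2}\rangle^2$. Thus $|\langle v_n,v_{n+2}\rangle|\le c<1$ for large $n$. As $A_n\to A$, Lemma 2.1 gives $\limsup\tau_n\le c\limsup\tau_n$. Hence $\tau_n\to0$. ∎

### 2.2. *The exceptional starting points*

Call $x_0\ne0$ *exceptional* if $\inf\|g_{n+1}\|/\|g_n\|=0$, the infimum being over all $n$ with $g_n\ne0$. This includes finite termination and both Q- and R-superlinear convergence.

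A *word* is a nonempty finite or infinite sequence $w=(w_0,w_1,\dots)$ in $\{0,\dots,p-1\}$ with $w_{n+1}\ne w_n$. It is *eventually cyclic* if it is infinite and, from some index on, repeats one permutation of the $p$ letters. There are countably many such words.

**THEOREM 2.2.** *Let $p\ge2$. Suppose that $A$ has simple eigenvalues and that $\|\nabla^2f(x)-A\|=O(\|x\|)$ as $x\to0$. There are a neighbourhood $V$ of $0$ and, for each word $w$, a Lipschitz arc $\Gamma_w$ through $0$, tangent to $e_{w_0}$, with the following properties.*

(1) *If $x_0\in\Gamma_w$, then as long as $g_n\ne0$,*
$$v_n=\pm e_{w_n}+O(\|g_n\|),\qquad\|g_{n+1}\|=O(\|g_n\|^2).$$
*If $w$ has finite length $N$, the method stops after at most $N$ steps.*

(2) *Every exceptional point of $V$ lies on some $\Gamma_w$.*

(3) *The union of the arcs has Hausdorff dimension one.*

(4) *For $p\ge3$, a point of $V$ belongs to $\mathcal U(f)$ if and only if its orbit is infinite and it lies on an arc $\Gamma_w$ with $w$ eventually cyclic. In that case $G_n\to1$.*

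We prepare the proof with two lemmas. Write $X(y)=By+R(y)$, so that $R(y)=O(\|y\|^2)$ and $DR(y)=O(\|y\|)$. Put $\mathcal R(s,u)=R(su)/s$ and $\mathcal R(0,u)=0$. For small $s$ and bounded $u$, this function is Lipschitz in $s$, and its Lipschitz constant in $u$ is $O(|s|)$.

For $i\ne j$ we substitute in (2.1)

$$y=su,\quad y'=s\rho u',\quad u=e_i+\eta,\quad u'=e_j+\eta',\quad\lambda=b_i+\mu,$$

where $\eta\perp e_i$ and $\eta'\perp e_j$. This leads to the system

$$\begin{aligned}(B-b_iI)\eta-\mu u-\rho Bu'+\mathcal R(s,u)-\mathcal R(s,\rho u')&=0,\\ \eta_j+\eta'_i+\langle\eta,\eta'\rangle&=0.\end{aligned} \tag{2.3}$$

It implies (2.1), and is equivalent to it when $s\rho\ne0$. A step with $y'=0$ is described by

$$(B-b_iI)\eta-\mu u+\mathcal R(s,u)=0. \tag{2.4}$$

We solve for the present direction in terms of the next one.

**LEMMA 2.2.** *There are $K\ge1$ and $\delta_0>0$ such that, for $|s|+\|\eta'\|\le\delta_0$, system (2.3) has exactly one solution $z=(\eta,\rho,\mu)$ with $\|z\|\le K\delta_0$. It vanishes at $(s,\eta')=0$ and is $K$-Lipschitz for the norm $|s|+\|\eta'\|$. The same holds for (2.4), with unknown $(\eta,\mu)$ and parameter $s$.*

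*Proof.* Write (2.3) as $Mz+N(z;s,\eta')=0$, where

$$Mz=\big((B-b_iI)\eta-\mu e_i-\rho b_je_j,\ \eta_j\big).$$

The eigenvalues are simple, so $M$ is invertible. The map $N$ vanishes at the origin and is Lipschitz in the parameters. Its Lipschitz constant in $z$ is $O(\|z\|+|s|+\|\eta'\|)$. Choose $K$ so that $M^{-1}N$ is $K/2$-Lipschitz in the parameters near the origin. For small $\delta_0$, the map $z\mapsto-M^{-1}N$ is then a $1/2$-contraction of the ball $\|z\|\le K\delta_0$ into itself, and the assertions follow. For (2.4), use the invertible map $(\eta,\mu)\mapsto(B-b_iI)\eta-\mu e_i$. ∎

Fix $\delta>0$ with $3K\delta\le\delta_0$ and $12K^2\delta\le1$. Let $\mathcal G_i$ be the set of $2K$-Lipschitz maps $\gamma:[-\delta,\delta]\to e_i^\perp$ with $\gamma(0)=0$. It is bounded and complete for the distance $\sup_{s\ne0}\|\gamma(s)-\tilde\gamma(s)\|/|s|$.

**LEMMA 2.3.** *Let $i\ne j$ and $\gamma'\in\mathcal G_j$. For each $|s|\le\delta$, exactly one of the solutions of Lemma 2.2 satisfies $|\rho|\le1$ and $\eta'=\gamma'(s\rho)$. It has $|\rho|\le2K|s|$. Its component $\eta=\gamma(s)$ defines an element $\gamma=\Phi_{ij}\gamma'$ of $\mathcal G_i$, and $\Phi_{ij}$ is a $1/3$-contraction. Moreover, every solution of Lemma 2.2 with $|s|\le\delta$ and $|\rho|\le1$ satisfies*

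$$\|\eta-\gamma(s)\|\le2K\|\eta'-\gamma'(s\rho)\|. \tag{2.5}$$

*Proof.* Let $P(s,\eta')$ be the $\rho$-component of the solution. The map $\rho\mapsto P(s,\gamma'(s\rho))$ sends $[-1,1]$ into itself, with Lipschitz constant at most $2K^2\delta\le1/6$. Its fixed point $\hat\rho(s)$ satisfies $|\hat\rho|\le K|s|+|\hat\rho|/6$, so $|\hat\rho|\le2K|s|$.

Put $\sigma=s\hat\rho$, and let $\Delta$ denote the difference between two values of $s$. Then

$$|\Delta\sigma|\le2K\delta|\Delta s|+\delta|\Delta\hat\rho|,\qquad\max(|\Delta\hat\rho|,\|\Delta\gamma\|)\le K|\Delta s|+2K^2|\Delta\sigma|.$$

Hence $|\Delta\sigma|\le4K\delta|\Delta s|$ and $\|\Delta\gamma\|\le2K|\Delta s|$.

For (2.5), let $D=\|\eta'-\gamma'(s\hat\rho)\|$. Both $\|\eta-\gamma(s)\|$ and $|\rho-\hat\rho|$ are at most $KD$. Therefore $D\le\|\eta'-\gamma'(s\rho)\|+2K^2\delta D$, which gives (2.5). Applying (2.5) to the solutions belonging to a second element of $\mathcal G_j$ gives the contraction factor $4K^2\delta\le1/3$. ∎

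*Proof of Theorem 2.2.* For the one-letter word $i$, let $\gamma_i(s)$ be the solution $\eta$ of (2.4). Define $\gamma_w$ for the other finite words by

$$\gamma_{w_0w_1w_2\dots}=\Phi_{w_0w_1}\gamma_{w_1w_2\dots}. \tag{2.6}$$

For an infinite word take the limit over its initial segments. By Lemma 2.3 the limit exists and (2.6) remains true. Set

$$\Gamma_w=\{X(s(e_{w_0}+\gamma_w(s))):|s|\le\delta\}.$$

(1) If $w$ has one letter, a step of the method sends $\Gamma_w$ to $0$. Otherwise it sends the point with parameter $s$ to a point of $\Gamma_{w_1w_2\dots}$ whose parameter satisfies $|s'|\le2Ks^2$. Iteration gives (1).

(2) For $x_0$ near $0$ we have $\|A_n-A\|\le C\|g_n\|$. Lemma 2.1 gives $\tau_n\le\tau_{n+1}+C\|g_n\|$ whenever $g_{n+1}\ne0$. If $x_0$ is exceptional, either the last $\tau_n$ is zero or $\liminf\tau_n=0$. In both cases

$$\tau_n\le C\sum_{k\ge n}\|g_k\|\le C'\|g_n\|$$

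for every $n$, with $C'$ independent of $x_0$. By (2.2), $(A-\lambda_n^{-1}I)v_n=O(\|g_n\|)$. Since the eigenvalues are simple, for small $V$ there are letters $w_n$ such that

$$g_n=s_n(e_{w_n}+\eta^{(n)}),\qquad\eta^{(n)}\perp e_{w_n},$$

and $\eta^{(n)}$, $\lambda_n-b_{w_n}$, $s_{n+1}/s_n$ are all $O(|s_n|)$. Orthogonality of successive gradients gives $w_{n+1}\ne w_n$.

If $V$ is small enough, every step is therefore given by Lemma 2.2. By (2.5), the numbers $E_n=\|\eta^{(n)}-\gamma_{w_nw_{n+1}\dots}(s_n)\|$ satisfy $E_n\le2KE_{n+1}$. For a finite orbit the last $E_n$ is zero, by uniqueness in (2.4). For an infinite orbit, $E_0\le C(2K)^n|s_n|\to0$, because the convergence is quadratic. Thus $E_0=0$ and $x_0\in\Gamma_w$.

(3) On every arc, $|s_n|\le(2K\delta)^{2^n}\le6^{-2^n}$. If $w$ and $\tilde w$ share their first $n+1$ letters, (2.5) gives

$$\|\gamma_w(s)-\gamma_{\tilde w}(s)\|\le\varepsilon_n:=4K(2K)^n6^{-2^n}.$$

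The union of the arcs is thus covered by $C(p+1)^{n+1}/\varepsilon_n$ balls of radius $C\varepsilon_n$. Since $(p+1)^n\varepsilon_n^t\to0$ for every $t>0$, its dimension is at most one. It contains an arc, so its dimension is one.

(4) Points of $\mathcal U(f)$ are exceptional by Theorem 2.1. Along an infinite orbit from $\Gamma_w$, the difference between $G_n$ and the Gram determinant of $e_{w_n},\dots,e_{w_{n+p-1}}$ tends to zero. The latter is $1$ if these letters are distinct, and $0$ otherwise. They are distinct for all large $n$ exactly when $w$ is eventually cyclic. ∎

### 2.3. *Comparison of $h'_n$ with $x_{n+p+1}$*

For a quadratic function all the arcs lie on the $p$ coordinate axes. Generic cubic terms separate them. Put $f_{iij}=\partial_i^2\partial_jf(0)$.

**THEOREM 2.3.** *Let $p\ge2$ and $f\in C^3$. Suppose that $A$ has simple eigenvalues and that $f_{iij}\ne0$ whenever $i\ne j$. For $\delta$ small enough the following hold.*

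(1) *Distinct arcs meet only at $0$. From $\Gamma_w\setminus\{0\}$ the number of steps equals the length of $w$. In particular, $\mathcal U(f)\ne\emptyset$.*

(2) *If $w$ is eventually cyclic and $x_0\in\Gamma_w\setminus\{0\}$, then $h'_n$ exists for large $n$ and, with $i=w_n$,*
$$\|h'_n\|\sim\tfrac12\|A^{-1}\nabla\partial_i^2f(0)\|\,\|x_n\|\,\|x_{n+p}\|.$$
*Consequently $\|x_{n+p+1}\|=o(\|h'_n\|)$.*

*Proof.* (1) Inverting the Taylor expansion of $\nabla f$ gives, for $\eta=O(s)$,

$$R(s(e_i+\eta))=-\tfrac12s^2b_i^2B\nabla\partial_i^2f(0)+o(s^2). \tag{2.7}$$

On an arc whose word begins with $ij$ we have $\eta,\rho=O(s)$ and $\eta'=O(s^2)$. The second equation of (2.3) gives $\eta_j=O(s^2)$. The $j$th component of the first then yields

$$s'=s\rho=-\tfrac12b_i^2f_{iij}s^2+o(s^2),$$

uniformly in the word. So $s\ne0$ implies $s'\ne0$ when $\delta$ is small. The orbit therefore determines the length of $w$. It also determines $w_n$, as the index of the coordinate of $g_n$ of largest modulus.

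(2) For large $n$ we can write $g_{n+p}=\sum_{k<p}\beta_kg_{n+k}$ uniquely. Since $w_{n+p}=w_n$,

$$\beta_0\sim s_{n+p}/s_n,\qquad\beta_k=o(|s_{n+p}/s_{n+k}|)\quad(1\le k<p).$$

Hence $\sum\beta_k\to0$, and $g_n,\dots,g_{n+p}$ are affinely independent. Thus $h'_n$ exists. By (1.3) it is the affine combination of $x_n,\dots,x_{n+p}$ whose weights annihilate the gradients. Substituting $x_k=Bg_k+R(g_k)$ gives

$$h'_n=\frac{R(g_{n+p})-\sum_k\beta_kR(g_{n+k})}{1-\sum_k\beta_k}=-\beta_0R(g_n)+o(|s_ns_{n+p}|).$$

Now use (2.7) together with $\|x_n\|\sim b_i|s_n|$ and $\|x_{n+p}\|\sim b_i|s_{n+p}|$. The last assertion follows from $\|x_{n+p+1}\|=O(\|x_{n+p}\|^2)$. ∎

**REMARK 2.1.** Let $p\ge3$ and let $f$ be as in Theorem 2.3. For fixed $s\ne0$, the map $w\mapsto\gamma_w(s)$ is continuous and injective on the infinite words with a given first letter, so the corresponding arcs form a Cantor family. Also, every orbit eventually enters $V$. Hence, whenever the acceleration theorem of [8] applies to such an $f$, one further gradient step is asymptotically better than $h'_n$.

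### 2.4. *Sharpness of the two assumptions*

A *modulus* is a continuous, increasing, concave function $\omega$ with $\omega(0)=0$. As $t\to0$, either $\omega(t)=O(t)$ or $\omega(t)/t\to\infty$. We write $f\in C^{2,\omega}$ if $\|\nabla^2f(x)-\nabla^2f(\tilde x)\|\le C\omega(\|x-\tilde x\|)$ near $0$.

**THEOREM 2.4.** *Let $p\ge3$ and let $A$ be symmetric positive definite. In each of the following cases there is a function $f$ satisfying (1.1), with $\nabla f(0)=0$ and $\nabla^2f(0)=A$, such that $0$ lies in the closure of the interior of $\mathcal U(f)$.*

(a) *$A$ has simple eigenvalues and $\omega$ is a modulus with $\omega(t)/t\to\infty$. Then $f$ can be taken in $C^{2,\omega}$.*

(b) *$A$ has a repeated eigenvalue. Then $f$ can be taken in $C^3$.*

Since $C^3\subset C^{2,\omega}$ for every modulus, Theorems 2.2 and 2.4 give the following criterion.

**COROLLARY 2.1.** *Fix $p\ge3$, $A$ and a modulus $\omega$. Consider all $f\in C^{2,\omega}$ satisfying (1.1), with minimizer $0$ and Hessian $A$ there. The following are equivalent.*

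(1) *For each such $f$, some neighbourhood of $0$ contains no interior point of $\mathcal U(f)$.*

(2) *For each such $f$, near $0$ the set $\mathcal U(f)$ lies on countably many Lipschitz arcs.*

(3) *$A$ has simple eigenvalues and $\omega(t)=O(t)$.*

We shall construct the convex conjugate $F$ of $f$, so that $X=\nabla F$. Coordinate indices are read modulo $p$. Given numbers $0<r_{n+1}\le r_n^3$ with $r_0$ small, and symmetric matrices $B_n$ close to $B$, prescribe the orbit

$$g_n=r_ne_n,\qquad\lambda_n=\langle B_ne_n,e_n\rangle,\qquad x_n=\sum_{k\ge n}\lambda_kg_k. \tag{2.8}$$

It has $G_n=1$. Our aim is to make open sets of orbits merge with it.

Let $F_n$ be a smooth germ at $g_n$ with gradient $x_n$ and Hessian $B_n$ there. The equations

$$\nabla F_{n+1}(y')=x-\lambda y,\qquad\langle y,y'\rangle=0$$

define a smooth germ $y'=\Theta_n(y,x)$ at $(g_n,x_n)$, because the positive definite matrix $B_{n+1}$ bordered by $g_n$ is invertible. The corresponding step of the method is $T_n(y)=\Theta_n(y,\nabla F_n(y))$. Put

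$$L_n=DT_n(g_n),\qquad d=y-g_n,\qquad d'=y'-g_{n+1},\qquad\mu=\lambda-\lambda_n.$$

For the quadratic germs

$$Q_n(y)=\tfrac12\langle Bg_n,g_n\rangle+\langle x_n,d\rangle+\tfrac12\langle B_nd,d\rangle$$

the step is given by

$$B_{n+1}d'=(B_n-\lambda_nI)d-\mu(g_n+d),\qquad r_nd'_n+r_{n+1}d_{n+1}+\langle d,d'\rangle=0. \tag{2.9}$$

A *chain of order $k\ge1$* on $[N,N']$ is a sequence of smooth submanifold germs $S_n$ at $g_n$, with $S_N$ open and $S_{N'}=\{g_{N'}\}$, such that for $N\le n<N'$:

(i) $\operatorname{dist}(T_n(y),S_{n+1})=O(\|d\|^{k+1})$ for $y\in S_n$;

(ii) the range of $L_n$ and the tangent space of $S_{n+1}$ span a subspace of codimension at most one.

The first lemma turns this approximate merging into an exact one. The next two provide chains.

**LEMMA 2.4.** *Given a chain of order $k$ on $[N,N']$, there are smooth germs $\tilde F_n=F_n+O(\|d\|^{k+2})$, with $\tilde F_{N'}=F_{N'}$, whose steps send a neighbourhood of $g_N$ to $g_{N'}$.*

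*Proof.* Say that two submanifold germs of equal dimension *agree to order $k$* if the points of one are at distance $O(\|d\|^{k+1})$ from the other. By descending induction we construct $\tilde F_n$ and a germ $\tilde S_n$, agreeing with $S_n$ to order $k$, so that the new step sends $\tilde S_n$ into $\tilde S_{n+1}$. At $n=N'$ nothing is changed. Since $\tilde S_N$ is open, this will prove the lemma.

Form $\Theta=\Theta_n$ from $\tilde F_{n+1}$, and let $T(y)=\Theta(y,\nabla F_n(y))$. This map has the same $k$-jet as $T_n$. Let $\Psi_1,\dots,\Psi_\nu$ be defining functions of $\tilde S_{n+1}$ with independent differentials. By (i), each $\Psi_l\circ T$ is $O(\|d\|^{k+1})$ on $S_n$. By (ii), after a linear change of the $\Psi_l$, the functions $\Psi_l\circ T$ with $l\le\nu'$ have independent differentials at $g_n$, where either $\nu'=\nu$, or $\nu'=\nu-1$ and $D(\Psi_\nu\circ T)(g_n)=0$.

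These differentials lie in the conormal space of $S_n$. Complete them to a basis of that space by differentials of functions $\phi_1,\phi_2,\dots$ of $y$ which vanish on $S_n$, and put

$$\Xi(y,x)=(\Psi_1\circ\Theta,\dots,\Psi_{\nu'}\circ\Theta,\phi_1,\phi_2,\dots).$$

The equation $\Xi(y,\nabla F_n(y))=0$ defines a germ $\hat S$ agreeing with $S_n$ to order $k$. If $\nu'=\nu$, take $\tilde F_n=F_n$ and $\tilde S_n=\hat S$.

Otherwise, as $\Psi_\nu\circ T=O(\|d\|^{k+1})$ on $\hat S$, Hadamard's lemma gives a smooth vector function $c$ with

$$\Psi_\nu(T(y))=\langle c(y),\Xi(y,\nabla F_n(y))\rangle+O(\|d\|^{k+1}).$$

Taking differentials shows that $c(g_n)=0$. Define

$$H(y,x)=\Psi_\nu(\Theta(y,x))-\langle c(y),\Xi(y,x)\rangle.$$

We claim that $\partial_xH(g_n,x_n)\ne0$. The range of $\partial_x\Theta$ is $e_n^\perp$, while $(L_ne_{n+1})_n=-r_{n+1}/r_n\ne0$. The nonzero covector $D\Psi_\nu(g_{n+1})$ annihilates the range of $L_n$, so it cannot also annihilate $e_n^\perp$. This proves the claim.

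Choose a hyperplane through $g_n$ transverse to $\partial_xH$. By the local existence theorem for the noncharacteristic Cauchy problem [3, §3.2], the equation $H(y,\nabla\tilde F_n(y))=0$ has a smooth solution which equals $F_n$ on this hyperplane and has gradient $x_n$ at $g_n$.

The equation can be solved for the normal derivative, and $F_n$ satisfies it up to $O(\|d\|^{k+1})$. By induction on the number of normal differentiations, $\tilde F_n$ and $F_n$ therefore have the same derivatives at $g_n$ up to order $k+1$. So

$$\tilde S_n=\{y:\Xi(y,\nabla\tilde F_n(y))=0\}$$

agrees with $\hat S$ to order $k$. On its image, $\Psi_1,\dots,\Psi_{\nu-1}$ vanish because $\Xi=0$, and $\Psi_\nu$ vanishes because $H=0$. ∎

**LEMMA 2.5.** *In case (a), one can choose $r_n$ and $B_n$ with $\|B_n-B\|+r_{n+1}/r_n\le C\omega(r_n)$ so that the germs $Q_n$ have a chain of order $1$ on every interval $[N,N+p]$.*

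*Proof.* Since $\omega(t)/t\to\infty$, we can choose successively $r_{n+1}\le r_n^3$ with $\rho_n:=r_{n+1}/r_n\le\omega(r_{n+1})$. Let

$$B_n=B+\epsilon_n(e_{n-1}e_n^T+e_ne_{n-1}^T),$$

where $\epsilon_0=0$ and $\epsilon_{n+1}$ is the root near zero of

$$\epsilon(b_{n+1}-b_n+\epsilon\rho_n)+b_{n+1}(b_{n+1}-b_n)\rho_n=0. \tag{2.10}$$

This root exists and is $O(\rho_n)$, because $b_{n+1}\ne b_n$. By (2.9), the linear map $d'=L_nd$ is

$$\begin{aligned}d'_n&=-\rho_nd_{n+1},\\ b_{n+1}d'_{n+1}&=(b_{n+1}-b_n+\epsilon_{n+1}\rho_n)d_{n+1},\\ b_{n-1}d'_{n-1}&=(b_{n-1}-b_n)d_{n-1}+\epsilon_nd_n,\\ b_ld'_l&=(b_l-b_n)d_l\qquad(l\ne n-1,n,n+1).\end{aligned}$$

Its kernel has dimension one, which gives (ii).

Equation (2.10) says that the $n$th coordinate of $L_{n+1}L_nd$ is always zero. Follow any vector from time $N$. For $l\ge N$, its $l$th coordinate vanishes at time $l+2$, and remains zero up to time $l+p-1$. So at time $N+p$ the coordinates $N+1,\dots,N+p-2$ vanish. The other two are multiples of coordinate $N$ at time $N+p-1$, which is also zero. Thus $L_{N+p-1}\cdots L_N=0$, and we take $S_n=g_n+L_{n-1}\cdots L_N\mathbb R^p$. ∎

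**LEMMA 2.6.** *In case (b), one can choose $r_n$, matrices $B_n=B+O(r_n^2)$, and germs $F_n$ differing from $Q_n$ by a cubic form in $d$ with coefficients $O(r_n)$, so that there are chains of order $2$ on infinitely many disjoint intervals.*

*Proof.* Number the eigenvalues so that $b_{p-1}=b_0$. Let $B_n$ be diagonal with entries $b_{n,l}=b_l+lr_n^2$ for $0\le l<p$. These are distinct when $r_0$ is small. We make one exception: at the *control times* $n\equiv0\pmod p$ we put

$$b_{n,n-1}=b_{n,n}+t_n,\qquad|t_n|\le r_n^2.$$

The numbers $r_n$ and $t_n$ are chosen below.

*Step 1: expansion of the step.* For $l\ne n$ put $\kappa_l=(b_{n,l}-b_{n,n})/b_{n+1,l}$. By (2.9),

$$d'_l=\kappa_ld_l-\frac{\mu d_l}{b_{n+1,l}}\quad(l\ne n),\qquad d'_n=-\frac{r_{n+1}d_{n+1}+\sum_{l\ne n}d_ld'_l}{r_n+d_n}, \tag{2.11}$$

and

$$\mu=\theta_nd_{n+1}+O(\|d\|^2),\qquad\theta_n=b_{n+1,n}r_{n+1}/r_n^2=O(r_n). \tag{2.12}$$

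Here the constants in remainders involving $d$ may depend on $n$.

At time $n$, relabel the coordinates other than $d_n$ by $z_{n+k-1}=d_{n+k}$ for $1\le k\le p-1$. The labels of $z$ are read modulo $p-1$. Thus $z_n=d_{n+1}$ is followed by $z'_n=d'_n$, and every other label keeps its coordinate during this step. Now (2.11) becomes

$$z'_\alpha=\ell_\alpha z_\alpha+\mathbf 1_{\alpha=n}\sum_\beta c_\beta z_\beta^2+O(|z_\alpha|\,\|d\|+\|d\|^3). \tag{2.13}$$

Here $\ell_n=-r_{n+1}/r_n$, the other $\ell_\alpha$ are the corresponding $\kappa_l$, and the $c_\beta$ are the corresponding numbers $-\kappa_l/r_n$. At a control time $n$, the coefficients $\ell_{n-1}$ and $c_{n-1}$ equal $t_n$ times nonzero constants; we say that this time *controls* the label $n-1$. All other coefficients are nonzero and independent of the $t$'s. Successive control times control successive labels.

*Step 2: the submanifolds.* Given a set $J$ of labels, we use

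$$S_n=\Big\{z_\alpha=\sum_{\beta\in J}q_{\alpha\beta}z_\beta^2\ \text{ for all }\alpha\notin J\Big\},$$

with $d_n$ unrestricted. Whenever $S_{n+1}$ has this form, (ii) holds, since its tangent space contains $e_{n+1}$ and at most one $\ell_\alpha$ is zero. If $\ell_\beta\ne0$ for all $\beta\in J$, then by (2.13) condition (i) holds with $k=2$, the same $J$, and the new coefficients

$$q'_{\alpha\beta}=\frac{\ell_\alpha q_{\alpha\beta}+\mathbf 1_{\alpha=n}c_\beta}{\ell_\beta^2}. \tag{2.14}$$

*Step 3: removing a label.* Suppose that time $n$ controls $\beta\in J$, and that $q_{\alpha\beta}=0$ for all $\alpha\notin J$. Take $t_n=0$. Then $c_\beta=0$, so on $S_n$ the $z'_\alpha$ with $\alpha\notin J$ do not involve $z_\beta$ up to second order. Therefore (i) holds with $J$ replaced by $J\setminus\{\beta\}$ and with the new equation $z'_\beta=0$, provided that $z'_\beta=O(\|d\|^3)$ on $S_n$.

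By (2.11) and (2.12),

$$b_{n+1,n-1}z'_\beta=-\theta_nz_nz_\beta+O(\|d\|^3).$$

If the label $n$ is not in $J$, then $z_n=O(\|d\|^2)$ on $S_n$, and the requirement is met.

If it is in $J$, add $\frac12\theta_nd_{n+1}d_{n-1}^2$ to $Q_n$. This adds $\theta_nd_{n+1}d_{n-1}$ to row $n-1$ on the right side of (2.9), and cancels the unwanted term. Up to second order there are two further effects. The coordinate $d'_{n+1}$ changes at time $n+1$, but it is unrestricted. In the preceding step, $\mu$ and the resulting value of $z_n$ change by quadratic terms. Since $n\in J$, this affects the equations of $S_n$ only at third order. The linear parts are unchanged, so (i) and (ii) hold for both steps.

*Step 4: choice of the parameters.* Suppose that time $n_1$ controls $\beta\in J$, and that at this time

$$q_{\alpha\beta}\ne0\qquad\text{for all }\alpha\notin J. \tag{2.15}$$

The next time which controls $\beta$ is $n_2=n_1+p(p-1)$. Each other label is controlled exactly once in between. Fix the $r_n$ up to $n_2$, and put $t_n=r_n^2$ at the intermediate times which control labels of $J$. Let $t_{n_1}=t\ne0$ be small.

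Fix $\alpha\notin J$, and let $n_\alpha$ be its intermediate control time. By (2.14) and (2.15), $q_{\alpha\beta}$ is of exact order $t^{-2}$ as $t\to0$ at all times from $n_1+1$ to $n_\alpha$. Iterating (2.14) further gives

$$q_{\alpha\beta}(n_2)=C_1t_{n_\alpha}q_{\alpha\beta}(n_\alpha)+C_2,$$

where $C_1\ne0$ and $C_2$ are independent of the $t$'s. Also, $q_{\alpha\beta}(n_\alpha)$ does not depend on the intermediate $t$'s. So a choice $t_{n_\alpha}=O(t^2)$ makes $q_{\alpha\beta}(n_2)=0$, simultaneously for all $\alpha\notin J$. For $t$ small enough all the bounds $|t_n|\le r_n^2$ hold. Step 3 now removes $\beta$ at time $n_2$.

None of the times $n=n_2+1,\dots,n_2+p-1$ is a control time, and they run through all residues modulo $p-1$. At each of them, $\ell_n\to0$ as $r_{n+1}\to0$, while the coefficients $c$ tend to nonzero limits. Choose $r_{n+1}$ so small that, if the label $n$ is outside $J$, row $n$ of the matrix $q'$ in (2.14) has no zero entry. These entries stay nonzero up to time $n_2+p$. That time controls $\beta+1$, and (2.15) holds for this label if it belongs to $J$.

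*Step 5: conclusion.* Start at a control time with $J$ the set of all labels. Then $S_n$ is open and (2.15) is vacuous. Applying Step 4 a total of $p-1$ times removes the labels one after another. We arrive at the line $S_n=g_n+\mathbb Re_n$, at a time $n\equiv1\pmod p$. By (2.9), $T_n$ sends this line to $g_{n+1}$, and $L_n$ has rank $p-1$. This completes a chain, and we begin another at the next control time. ∎

*Proof of Theorem 2.4.* Take $k=1$ in case (a) and $k=2$ in case (b). Apply Lemma 2.4 on infinitely many disjoint intervals supplied by Lemma 2.5 or Lemma 2.6, and put $\tilde F_n=F_n$ elsewhere. Let $\chi$ be smooth, equal to $1$ near $0$, and supported in the ball of radius $1/2$. With $Q(y)=\frac12\langle By,y\rangle$ and small numbers $0<\sigma_n\le r_n$, set

$$F=Q+\sum_n(\varphi_n+\psi_n),$$

$$\varphi_n=\chi\Big(\frac{y-g_n}{r_n}\Big)(F_n-Q),\qquad\psi_n=\chi\Big(\frac{y-g_n}{\sigma_n}\Big)(\tilde F_n-F_n).$$

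Terms with different $n$ have disjoint supports, and $F=\tilde F_n$ near $g_n$. Put $\delta_n=\omega(r_n)$ in case (a) and $\delta_n=r_n^2$ in case (b). By (2.8), $x_n-Bg_n=O(\delta_nr_n)$. Hence, for $0\le l\le3$,

$$\|D^l\varphi_n\|\le C\delta_nr_n^{2-l},\qquad\|D^l\psi_n\|\le C_n\sigma_n^{k+2-l}.$$

Here $C$ is independent of $n$ and of small $r_0$, and $C_n$ is independent of $\sigma_n$.

In case (a), choose $\sigma_n$ with $C_n\sigma_n\le\omega(\sigma_n)$. By concavity, a function bounded by $\omega(r)$ and having Lipschitz constant $\omega(r)/r$ has modulus of continuity $2\omega$. Applying this to the Hessians of the terms, and using the disjointness of the supports, we get $F\in C^{2,\omega}$.

In case (b), choose $\sigma_n$ with $C_n\sigma_n\le r_n$. Then $D^l(F-Q)=O(\|y\|^{4-l})$ for $l\le3$, so $F\in C^3$.

In both cases $\nabla F(0)=0$ and $\nabla^2F(0)=B$, and $\nabla^2F$ is uniformly close to $B$ when $r_0$ is small. The conjugate $f$ of $F$ has $\nabla^2f(x)=\nabla^2F(\nabla f(x))^{-1}$. It therefore satisfies (1.1), has the required regularity, and has Hessian $A$ at its minimizer $0$.

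By (2.1), the sequence (2.8) is an orbit of the gradient method for $f$. For each of our intervals $[N,N']$, every orbit starting near $x_N$ reaches $x_{N'}$, and its Gram determinants equal $1$ from then on. These points $x_N$ are interior to $\mathcal U(f)$ and tend to $0$. ∎

## 3. Examples

We write $x=(\xi_0,\dots,\xi_{p-1})$ and take $p\ge3$.

**EXAMPLE 1.** Let

$$f(x)=\tfrac12\sum_l(l+1)\xi_l^2+t^3+pt^4,\qquad t=\sum_l\xi_l.$$

Since $6t+12pt^2\ge-3/(4p)$, condition (1.1) holds with $m=1/4$. All the $f_{iij}$ equal $6$, so Theorems 2.2 and 2.3 apply. Near $0$ there are exactly $p(p-1)^{N-1}$ arcs from which the method stops after exactly $N$ steps, and a Cantor family of arcs from which it converges quadratically without stopping. An orbit satisfies (1.4) if and only if one of its nonzero terms lies on one of the $p!$ arcs whose words repeat a permutation from the start.

**EXAMPLE 2.** For $A=I$, even a polynomial gives an open set. Let

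$$f(x)=\tfrac12\|x\|^2+P(x)+M\|x\|^4,\qquad P(x)=\sum_{l\bmod p}\xi_l^3\xi_{l+1},$$

with $M$ so large that the quartic part is convex. Comparison with the step $\lambda=1$ shows that $y'=O(\|y\|^3)$ in (2.1). If $\Pi$ is the orthogonal projection onto $y^\perp$, then (2.1) gives $y'=-\Pi\nabla P(y)+O(\|y\|^5)$. For $y=s(e_i+\eta)$ with $\eta\perp e_i$ small, this reads $y'=s'(e_{i+1}+\eta')$, where

$$s'=-s^3\big(1+O(\|\eta\|+s^2)\big),\qquad\eta'=-\eta_{i+1}e_i+O(\|\eta\|^2+s^2).$$

Since $i+2\not\equiv i\pmod p$, a second step gives $\eta''=O(\|\eta\|^2+s^2)$. So for all small $s\ne0$ and $\eta$, the orbit is infinite and $G_n\to1$.

We do not know whether the function in Theorem 2.4(b) can be taken of class $C^\infty$ when $A$ is not a multiple of the identity.
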